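# Minimax Rates for Model-Based Imitation Learning through Multi-Step Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive imitation learning uses a known plant model and multi-step predictors to recover an expert's policy from a noisy demonstration. For a linear system, a demonstration of length $T$ and a prediction horizon $H$, Balim, Hu, Zhang and Li bounded the error of the learned gain by $\kappa_1/\sqrt{T-H+1}+\kappa_2\|\Sigma_\xi\|$. In this paper, we modify their objective and remove the non-vanishing term, under the same coverage assumption and without stability. For controllable single-input plants we prove the stronger bound $O(1/(H\sqrt{T-H+1}))$, which gives the rate $T^{-3/2}$. Matching lower bounds show that this is the minimax rate for these plants, and that the rate is $T^{-1/2}$ for every other plant that admits a bounded, persistently exciting expert. For bounded demonstrations, $O(\log H)$ convex programs attain these rates. Finally, the learned controller tracks a persistent expert for $T$ steps with error $O(T^{-1/2})$, while every model-free learner has constant worst-case error.

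## I. Introduction

Imitation learning (IL) builds a controller from demonstrations. Its simplest form, behavior cloning (BC), regresses actions on states, and its errors can compound in closed loop [1]. Knowledge of the dynamics provably reduces this effect in tabular problems [2]. In control applications the recorded states are also noisy, which biases the regression itself.

Balim, Hu, Zhang and Li [3] proposed Predictive Imitation Learning (PIL) to address both difficulties. PIL fits a policy together with multi-step predictors and penalizes disagreement with the known dynamics. For a linear expert $K^\star$ and state measurement covariance $\Sigma_\xi$, their main theorem gives

$$\|\hat K-K^\star\|\le \frac{\kappa_1}{\sqrt{T-H+1}}+\kappa_2\|\Sigma_\xi\|. \tag{1}$$

The proof uses Gaussian noise, a stable plant and bounded inputs, and it takes the predictors to be the exact closed-loop transition matrices. The bound does not tend to zero, and it does not improve with $H$.

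The bias in (1) is an errors-in-variables effect, for which instrumental variables are a classical remedy [4]. Zhang, Zhang, Liu and Li [5] use lagged measurements as instruments and identify stable, randomly excited systems at rate $\tilde O(\sqrt{(n+m)/T})$. Consistent estimators are also known in inverse optimal control [6], and single- and multi-step predictors are compared in [7]. To our knowledge, no rate faster than $T^{-1/2}$ has been proved for the gain in the setting of [3].

Faster rates are familiar in a different problem. The frequencies of undamped sinusoids can be estimated at rate $T^{-3/2}$ [8]. Ding, Epperly, Lin and Zhang [9] proved a finite-sample version for ESPRIT, up to logarithms, for separated nodes on the unit circle. This suggests that closed-loop poles can be learned faster than the gain, and that a plant model can transfer their accuracy to the gain. We develop this idea for closed loops that may be unstable or have repeated poles.

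*Contribution:* We introduce a variant of PIL whose predictors are estimated from the data, and prove four results.

1. Its error is $O(1/\sqrt{T-H+1})$ in general and $O(1/(H\sqrt{T-H+1}))$ for controllable single-input plants. These bounds have no bias term and no logarithm of $T$, and they allow unknown, time-varying sub-Gaussian noise (Theorem 1).
2. For bounded demonstrations, the setting analyzed in [3], the guarantees are attained in polynomial time (Theorem 2).
3. The rates $T^{-3/2}$ and $T^{-1/2}$ are minimax optimal, plant by plant (Theorem 3).
4. Every model-free learner is polynomially worse in trajectory discrepancy (Theorem 4). The comparison with BC in [3] is between two upper bounds at $H=1$.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $M^\dagger$ is the pseudoinverse. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

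## II. Problem Setup and Preliminaries

The matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are known. From an unknown deterministic initial state $x_0$, the expert generates

$$x_{t+1}=Ax_t+Bu_t,\qquad u_t=K^\star x_t.$$

Write $F=A+BK^\star$. The learner observes

$$y_t=x_t+\xi_t,\qquad v_t=u_t+\eta_t,\qquad t=0,\dots,T.$$

The pairs $(\xi_t,\eta_t)$ are independent over time, and for all vectors $a,b$,

$$\mathbb E\, e^{a^\top\xi_t}\le e^{\sigma_\xi^2\|a\|^2/2},\qquad \mathbb E\, e^{b^\top\eta_t}\le e^{\sigma_\eta^2\|b\|^2/2}.$$

The Gaussian model of [3] is included, with $\sigma_\xi^2=\|\Sigma_\xi\|$ and $\sigma_\eta^2=\|\Sigma_\eta\|$. For a horizon $1\le H\le T$, set

$$N=T-H+1,\qquad h=H-1.$$

Our main criterion is $\|\hat K-K^\star\|$. We also study the trajectory discrepancy

$$\mathrm{Gap}(\hat K)=\max_{0\le t\le T}\|(A+B\hat K)^tx_0-x_t\|.$$

Unlike in [3], the learned controller is executed here without measurement noise, so that the discrepancy measures only the error due to learning.

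## III. Proposed Solution

We first construct predictors that are free of measurement bias. We then define the objective and describe how to optimize it.

### A. Instrumented Multi-Step Predictors

Least-squares predictors and BC are biased because $\sum_t y_ty_t^\top$ contains the noise covariance. As in [4], [5], we use earlier measurements as instruments. We also keep the first sample as an extra column, so that the construction works for singular $F$.

Let $Y=[y_0,\dots,y_{N-1}]$ and $\Phi=Y^\top(YY^\top)^{-1/2}$. For $0\le\tau\le h$, define

$$M_\tau=\big[\,y_\tau,\ [y_{\tau+1},\dots,y_{\tau+N}]\Phi\,\big],\qquad M^{\rm u}=\big[\,v_0,\ [v_1,\dots,v_N]\Phi\,\big].$$

The predictors and a preliminary gain are

$$\hat G_\tau=M_\tau M_0^\dagger,\qquad \tilde K=M^{\rm u}M_0^\dagger.$$

With $D=(M_0M_0^\top)^{1/2}$, we measure state maps $S$ and gains $K$ by

$$\|S\|_*=\|D^{-1}SD\|,\qquad \|K\|_\diamond=\|D^{-1}\|\,\|KD\|.$$

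The first norm is submultiplicative, and

$$\|K\|\le\|K\|_\diamond,\qquad \|KS\|_\diamond\le\|K\|_\diamond\|S\|_*,\qquad \|BK\|_*\le\|B\|\|K\|_\diamond. \tag{2}$$

### B. Relative Predictive Imitation Learning

We measure the consistency error of PIL relative to the candidate's own rollout:

$$R_\tau(K)=\|(A+BK)^{-\tau}\hat G_\tau-I\|_*,$$

with $R_\tau(K)=\infty$ if $A+BK$ is singular. This relative form is what accommodates unstable experts. Define $\mathcal L_0(K)=\|K-\tilde K\|_\diamond$ and, for $g\ge1$,

$$\mathcal L_g(K)=\|K-\tilde K\|_\diamond+\frac1g\sum_{\tau=1}^gR_\tau(K)+R_g(K). \tag{3}$$

The three terms are an action loss, a stage cost and a terminal cost. The estimator minimizes $\mathcal L_h$. Its only parameter is $H$.

### C. Implementation

The objective is nonconvex, so we increase the horizon gradually. Start from $K_0=\tilde K$. For $g=\min\{2^j,h\}$, $j=0,\dots,\lceil\log_2h\rceil$, perform the following steps.

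- *Linearization:* Set $F_0=A+BK_0$ and $J_\tau(Z)=\sum_{i=0}^{\tau-1}F_0^{-i-1}ZF_0^i$, with $J_0=0$. Let
$$\bar R_\tau(\Delta)=\|F_0^{-\tau}\hat G_\tau-I-J_\tau(B\Delta)\|_*.$$
- *Convex program:* Choose $\Delta$ to minimize
$$\bar{\mathcal L}_g(\Delta)=\|K_0+\Delta-\tilde K\|_\diamond+\frac1g\sum_{\tau=1}^g\bar R_\tau(\Delta)+\bar R_g(\Delta).$$
- *Update:* Replace $K_0$ by
$$K_1=K_0+\Delta\Big(I-\frac1g\sum_{\tau=0}^{g-1}J_\tau(B\Delta)\Big)^{-1}. \tag{4}$$

Each program is a semidefinite program of size polynomial in $n,m,H$. The matrix factor in (4) makes the linearization error independent of $g$. Horizon doubling is borrowed from phase estimation [10], and the form of (4) from pole placement by Sylvester equations [11].

## IV. Performance Guarantees

We use the coverage assumption of [3].

**Assumption 1.** For some $\phi>0$, $\ \sum_{t=0}^{T-H}x_tx_t^\top\succeq\phi NI$.

For $\delta\in(0,1)$, define

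$$\sigma=\sigma_\eta+(1+\|K^\star\|)\sigma_\xi,\quad \omega=1+\frac{\sigma_\xi^2}{\phi},\quad d=n+m+\log\frac1\delta,\quad \varepsilon=\sigma\sqrt{\frac{\omega d}{\phi N}}.$$

Let $\Gamma_+=\sum_{t=0}^Nx_tx_t^\top$ and $\|S\|_\Gamma=\|\Gamma_+^{-1/2}S\Gamma_+^{1/2}\|$. For $m=1$, let

$$\gamma=\min_{\|a\|=1}\ \max_{|z|=1}\ |a^\top\mathrm{adj}(zI-A)B|,$$

where $a\in\mathbb R^n$ and $z\in\mathbb C$. The inner maximum vanishes exactly when $a^\top A^jB=0$ for all $j$. Hence $\gamma>0$ if and only if $(A,B)$ is controllable.

**Theorem 1 (learning error).** *Suppose that Assumption 1 holds, that $N\ge C\omega^2\sigma^2(d+\log H)/\phi$, and that either $H=1$ or $2H\|x_0\|^2\le\phi N$. With probability at least $1-\delta$, the objective $\mathcal L_h$ is well defined and has a minimizer, and every $\hat K$ with $\mathcal L_h(\hat K)\le\mathcal L_h(K^\star)+\varepsilon$ satisfies the following.*

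*(a) $\|\hat K-K^\star\|\le C\varepsilon$.*

*(b) If $H\ge2$, then $A+B\hat K$ is similar to $F(I+E)$ for some $E$ with $\|E\|_\Gamma\le C\sqrt\omega\,\varepsilon/H$.*

*(c) If $H\ge2$, $m=1$ and $(A,B)$ is controllable, then*

$$\|\hat K-K^\star\|\le\frac{\kappa}{H\sqrt{T-H+1}},\qquad \kappa=\frac{Cn4^n|\det F|}{\gamma}\,\omega\sigma\sqrt{\frac d\phi}.$$

*Proof Sketch.* The argument has three steps.

1. *Bounding the expert's loss:* Coverage and a small initial state keep the negative powers of $F$ bounded. Together with martingale bounds, this gives $\mathcal L_h(K^\star)\le C\varepsilon$.
2. *Averaging over the horizon:* The average of $(A+B\hat K)^{-\tau}F^\tau$ is a change of basis between the two closed loops, up to a boundary term of order $\varepsilon/H$.
3. *Recovering the gain:* With one controllable input, the characteristic polynomial determines the gain.

The full proof is in Appendices A and B. ∎

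Part (a) removes the second term of (1). Part (c) also divides the first term by the prediction horizon. When $\phi$ and $\|x_0\|$ are fixed, $H$ can be proportional to $T$, and the error is $O(T^{-3/2})$. For any number of inputs, part (b) gives this rate for the closed loop up to a change of basis. No condition is placed on the spacing of the poles or the size of later states.

The next theorem concerns bounded demonstrations. The stable plant and bounded inputs of [3] imply such a bound.

**Theorem 2 (computation).** *Suppose that Assumption 1 holds, $\|x_t\|^2\le\psi$ for all $t\le T$, and $2\le H\le\phi N/(2\psi)$. Let $\beta=12\sqrt\omega+\|B\|$, and suppose $N\ge C\beta^C\sigma^2(d+\log^2H)/\phi$. With probability at least $1-\delta$, the output $\hat K$ of Section III-C satisfies (a)–(c) of Theorem 1, and*

$$\max_{0\le\tau\le h}\|(A+B\hat K)^\tau-F^\tau\|\le C\beta^C\sqrt{\psi/\phi}\;\varepsilon. \tag{5}$$

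*Proof Sketch.* A gain that predicts well for $g$ steps also predicts well for $2g$ steps, with a larger constant. One update brings its loss back to that of the expert, up to a second-order term, so the constants do not accumulate. See Appendix C. ∎

We now turn to optimality. In the next two theorems, all noise coordinates are independent $\mathcal N(0,s^2)$ with $s>0$.

Call $(K,x_0)$ *persistent* if $A+BK$ has $n$ distinct eigenvalues on the unit circle and $x_0,\dots,x_{n-1}$ are linearly independent. These are exactly the fixed experts whose trajectories are bounded and satisfy Assumption 1 with a fixed $\phi$ for all large $N$ (Lemma 6). By pole placement, every controllable plant admits one.

Let $\Theta$ be the set of pairs $(K^\star,x_0)$ with

$$\|K^\star\|\le k,\qquad \|x_0\|^2\le\psi,\qquad \sum_{0\le t\le T/2}x_tx_t^\top\succeq\phi TI.$$

Let $\mathfrak R$ be the infimum of all $r$ for which some estimator has $\mathbb P(\|\hat K-K^\star\|>r)\le\delta$ throughout $\Theta$.

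**Theorem 3 (minimax rate).** *Let $(A,B)$ admit a persistent expert, and let $k$ be sufficiently large in terms of $(A,B)$. There is $C_1=C_1(A,B,k)$ such that, whenever $\delta\le1/8$, $s^2\le\phi$, $\psi\ge C_1\phi$ and $T\ge C_1\log(1/\delta)$,*

$$\mathfrak R\asymp s\sqrt{\frac{\log(1/\delta)}{\phi T}}\times\begin{cases}\min\Big\{1,\dfrac{\psi}{\phi T}\Big\}&\text{if $m=1$ and $(A,B)$ is controllable,}\\[2mm] 1&\text{otherwise.}\end{cases}$$

*The implied constants depend only on $(A,B,k)$. The same rates hold on the subclass with $\max_{t\le T}\|x_t\|^2\le\psi$.*

*Proof Sketch.* Theorem 1 gives the upper bounds. For the first lower bound we perturb the damping of a nearly periodic expert. For the second we change the gain without moving the poles, using the freedom familiar from eigenstructure assignment [12]. See Appendix D. ∎

Finally, call a learner *model-free* if its output gain is computed without using $A$. This includes BC and its instrumented and bias-compensated versions.

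**Theorem 4 (comparison against model-free learning).** *Fix $(A,B)$ with $B\ne0$, a persistent expert $(K^\star,x_0)$, and $s,\delta$. There are $c_1,c_2>0$ such that the following holds for all large $T$. Put $\Delta=c_1T^{-1/2}B^\top$, and consider the instances $(A,B,K^\star,x_0)$ and $(A-B\Delta,B,K^\star+\Delta,x_0)$.*

*(a) On each instance, the algorithm of Section III-C with a suitable $H\asymp T$ has $\mathrm{Gap}=O(T^{-1/2})$ with probability at least $1-\delta$.*

*(b) Every model-free learner has $\mathrm{Gap}\ge c_2$ with probability at least $1/4$ on one of the instances. It also has gain error at least $c_2T^{-1/2}$ with probability at least $1/4$ on one of them.*

*Proof Sketch.* The data cannot reliably distinguish the instances. Tracking for $T$ steps fixes the closed-loop trace to within $O(1/T)$, and no gain does this on both plants. See Appendix E. ∎

## V. Conclusion

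With a known model, a prediction horizon $H$ improves the accuracy of the closed-loop characteristic polynomial by a factor of $H$. The whole gain inherits this improvement exactly when the plant is controllable and has one input.

The guarantees concern objective (3), which differs from the quadratic objective of [3]. As in [3], convergence in $T$ needs lasting excitation: a fixed, strictly stabilizing expert has $\phi=O(1/N)$ on a single trajectory. We leave open the best dimension dependence in Theorem 1(c), the sharp noise dependence when $s^2\gg\phi$, and efficient computation for unbounded demonstrations.

## Appendix

### A. Characterization of the Predictors

Let $X=[x_0,\dots,x_{N-1}]$, $\Xi=Y-X$ and $\Gamma=XX^\top$. Then

$$\Gamma_+=x_0x_0^\top+F\Gamma F^\top\succeq\Gamma\succeq\phi NI.$$

With $\bar X=[x_0,\ FX\Phi]$, we have

$$M_\tau=F^\tau\bar X+Z_\tau,\qquad M^{\rm u}=K^\star\bar X+Z^{\rm u}, \tag{6}$$

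where $Z_\tau=[\xi_\tau,\ [\xi_{\tau+1},\dots,\xi_{\tau+N}]\Phi]$ and $Z^{\rm u}=[\eta_0,\ [\eta_1,\dots,\eta_N]\Phi]$.

Define $\bar\varepsilon$ like $\varepsilon$, with $d+\log H$ in place of $d$. The sample size condition of Theorem 1 says that $\sqrt\omega\,\bar\varepsilon$ is at most a sufficiently small absolute constant. Lemmas 1–3 assume the hypotheses of that theorem. The standard facts (F1)–(F3) are stated in Appendix F.

**Lemma 1.** *With probability at least $1-\delta$, the matrix $YY^\top$ is invertible and:*

*(i) $\|Z^{\rm u}\|\le C\sigma_\eta\sqrt d$. Each of $\|Z_0\|$, $\|Z_h\|$ and, if $h\ge1$, $\frac1h\sum_{\tau=1}^h\|Z_\tau\|$ is at most $C\sigma_\xi\sqrt d$.*

*(ii) $\max_{\tau\le h}\|Z_\tau\|\le C\sigma_\xi\sqrt{d+\log H}$.*

*(iii) $\Gamma_+/(24\omega)\preceq D^2\preceq\frac94\Gamma_+$.*

*Proof.* Let $\Lambda=\mathbb E\,YY^\top$. Since $\mathrm{Cov}(\xi_t)\preceq\sigma_\xi^2I$, we have $\Gamma\preceq\Lambda\preceq\omega\Gamma$.

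*Step 1: the instruments.* For unit vectors $a,b$, the variable $a^\top\Xi X^\top\Gamma^{-1/2}b$ is sub-Gaussian with variance proxy $\sigma_\xi^2$. By (F1) and (F2), there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which

$$\|\Xi X^\top\Gamma^{-1/2}\|\le C\sigma_\xi\sqrt d,\qquad \|\Xi\Xi^\top-\mathbb E\,\Xi\Xi^\top\|\le C\sigma_\xi^2(\sqrt{Nd}+d).$$

On $\mathcal E$, both $\Gamma^{-1/2}\Xi X^\top\Gamma^{-1/2}$ and $\Gamma^{-1/2}(YY^\top-\Lambda)\Gamma^{-1/2}$ have norm at most $C\varepsilon\le1/2$. Therefore

$$\tfrac12\Lambda\preceq YY^\top\preceq\tfrac32\Lambda,\qquad a^\top XY^\top a\ge\tfrac12a^\top\Gamma a\quad\text{for all }a.$$

Since $\Phi\Phi^\top$ is the orthogonal projector onto the range of $Y^\top$, Cauchy–Schwarz gives, for $a\ne0$,

$$\|\Phi^\top X^\top a\|^2\ge\frac{(a^\top XY^\top a)^2}{\|Y^\top a\|^2}\ge\frac{a^\top\Gamma a}{6\omega}.$$

As $\bar X\bar X^\top=x_0x_0^\top+FX\Phi\Phi^\top X^\top F^\top$, it follows that

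$$\Gamma_+/(6\omega)\preceq\bar X\bar X^\top\preceq\Gamma_+. \tag{7}$$

*Step 2: the noise terms.* Fix $\tau$ and unit vectors $a,b$. Put $w_t=b^\top\Lambda^{-1/2}y_t$ and $\zeta=\sum_{t<N}w_t\,a^\top\xi_{t+\tau+1}$. Conditioning successively on the noise up to time $t+\tau$, for $t=N-1,\dots,0$, gives

$$\mathbb E\exp\Big(\lambda\zeta-\tfrac12\lambda^2\sigma_\xi^2\sum_{t<N}w_t^2\Big)\le1\qquad(\lambda\in\mathbb R).$$

On $\mathcal E$ we have $\sum_tw_t^2\le3/2$. Hence $\mathbb P(\mathcal E,\ \zeta>\sigma_\xi\sqrt{3r})\le e^{-r}$. Also $\|\Lambda^{1/2}(YY^\top)^{-1/2}\|\le\sqrt2$ on $\mathcal E$. Applying (F1) to both blocks of $Z_\tau$ yields

$$\mathbb P\big(\mathcal E,\ \|Z_\tau\|>C\sigma_\xi\sqrt{n+r}\big)\le e^{-r}\qquad(r\ge0). \tag{8}$$

The same argument applies to $Z^{\rm u}$, with $\sigma_\eta$ and $n+m$. A union bound gives (ii) and the individual bounds in (i).

By (8), each $\mathbf 1_{\mathcal E}\|Z_\tau\|$ has $L^d$ norm at most $C\sigma_\xi\sqrt d$. By Minkowski's inequality, so does their average. Markov's inequality for the $d$-th moment now gives the remaining bound in (i). For large $C$, the failures in this step have total probability at most $\delta/2$.

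*Step 3: the normalization.* By (i) and (7),

$$\|Z_0\|\le C\varepsilon\sqrt{\phi N/\omega}\le\tfrac12\sigma_{\min}(\bar X).$$

Thus $\frac12\|\bar X^\top a\|\le\|M_0^\top a\|\le\frac32\|\bar X^\top a\|$ for all $a$, and (7) gives (iii). ∎

The rest of Appendices A–C is deterministic on the event of Lemma 1. By (iii), the norms $\|\cdot\|_*$ and $\|\cdot\|_\Gamma$ differ by a factor of at most $8\sqrt\omega$.

**Lemma 2.** *If $H\ge2$, then $F$ is invertible and $\|F^{-\tau}\|_\Gamma\le\sqrt2$ for $0\le\tau\le H$. Under the hypotheses of Theorem 2, also $\|F^\tau\|_\Gamma\le\sqrt2$ for these $\tau$.*

*Proof.* Shifting the sum that defines $\Gamma_+$ gives

$$F\Gamma_+F^\top=\Gamma_+-x_0x_0^\top+x_{N+1}x_{N+1}^\top.$$

Since $x_0x_0^\top\preceq\Gamma_+/(2H)$, all singular values of $\Gamma_+^{-1/2}F\Gamma_+^{1/2}$ are at least $(1-\frac1{2H})^{1/2}$. The first claim follows from $(1-\frac1{2H})^H\ge\frac12$.

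In Theorem 2 we have $N+1\le T$, so $x_{N+1}x_{N+1}^\top\preceq\Gamma_+/(2H)$. The singular values are then at most $(1+\frac1{2H})^{1/2}$, and $(1+\frac1{2H})^H\le2$. ∎

**Lemma 3.** *$\mathcal L_h(K^\star)\le C\varepsilon$, and $R_\tau(K^\star)\le C\bar\varepsilon\le\frac12$ for $1\le\tau\le h$.*

*Proof.* By (6) and $M_0M_0^\dagger=I$,

$$\tilde K-K^\star=(Z^{\rm u}-K^\star Z_0)M_0^\dagger,\qquad F^{-\tau}\hat G_\tau-I=(F^{-\tau}Z_\tau-Z_0)M_0^\dagger.$$

We have $\|M_0^\dagger D\|=1$. For $0\le\tau\le h$, Lemmas 1 and 2 give

$$\|D^{-1}F^{-\tau}\|\le\|D^{-1}\Gamma_+^{1/2}\|\,\|F^{-\tau}\|_\Gamma\,\|\Gamma_+^{-1/2}\|\le q:=\sqrt{48\omega/(\phi N)}.$$

Hence $\|\tilde K-K^\star\|_\diamond\le q(\|Z^{\rm u}\|+\|K^\star\|\|Z_0\|)$ and $R_\tau(K^\star)\le q(\|Z_\tau\|+\|Z_0\|)$. Now apply Lemma 1(i) and (ii). ∎

### B. Sample Complexity Analysis

The factor $1/H$ comes from the following lemma. It is a finite-horizon form of the averaging construction of intertwiners in representation theory. The analysis in [9] also passes through a similarity transformation, obtained there from a perturbation expansion.

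**Lemma 4 (averaging).** *Let $F_0,F_1$ be invertible, $U_\tau=F_1^{-\tau}F_0^\tau$ and $W=\frac1g\sum_{\tau=1}^gU_\tau$. Then*

$$F_1W=WF_0-\tfrac1g(U_g-I)F_0. \tag{9}$$

*If $\|W-I\|\le\frac12$ in some operator norm, then $F_1$ is similar to $F_0(I+E)$ with $\|E\|\le2\|U_g-I\|/g$ in that norm.*

*Proof.* Averaging $F_1U_\tau=U_{\tau-1}F_0$ over $\tau=1,\dots,g$ gives (9). Set $E=-W^{-1}(U_g-I)/g$. Then $W^{-1}F_1W=(I+E)F_0$, which is similar to $F_0(I+E)$. ∎

For $1\le\tau\le h$ and any $K$ with $A+BK$ invertible,

$$(A+BK)^{-\tau}F^\tau=\big((A+BK)^{-\tau}\hat G_\tau\big)\big(F^{-\tau}\hat G_\tau\big)^{-1}.$$

Since $R_\tau(K^\star)\le\frac12$, this implies

$$\|(A+BK)^{-\tau}F^\tau-I\|_*\le2R_\tau(K)+2R_\tau(K^\star). \tag{10}$$

**Proof of Theorem 1.** For $h=0$ the minimizer is $\tilde K$. For $h\ge1$, $\hat G_1$ is invertible by Lemma 3, so both $K$ and $(A+BK)^{-1}$ are bounded on each sublevel set of $\mathcal L_h$. These sets are therefore compact, and a minimizer exists.

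(a) By (2) and Lemma 3,

$$\|\hat K-K^\star\|\le\mathcal L_h(\hat K)+\mathcal L_h(K^\star)\le C\varepsilon.$$

(b) Apply Lemma 4 with $F_0=F$, $F_1=A+B\hat K$ and $g=h$. By (10), the stage costs give $\|W-I\|_*\le C\varepsilon\le\frac12$, and the terminal costs give $\|U_h-I\|_*\le C\varepsilon$. Hence $\|E\|_*\le C\varepsilon/h$. Changing norms and using $h\ge H/2$ proves (b). In particular, $\|E\|_\Gamma\le1$.

(c) Write $p_K(z)=\det(zI-A-BK)$. By (b),

$$p_{\hat K}(z)-p_{K^\star}(z)=\det F\,\big[\det(zF^{-1}-I-E)-\det(zF^{-1}-I)\big].$$

Replacing one column at a time and using Hadamard's inequality shows that

$$|\det P-\det Q|\le n\|P-Q\|\max\{\|P\|,\|Q\|\}^{n-1}.$$

We apply this after conjugating by $\Gamma_+^{1/2}$. For $|z|=1$ both matrices have norm at most $4$, by Lemma 2. Thus

$$\max_{|z|=1}|p_{\hat K}(z)-p_{K^\star}(z)|\le n4^{n-1}|\det F|\,\|E\|_\Gamma.$$

For $m=1$, the matrix determinant lemma gives $p_K(z)=\det(zI-A)-K\,\mathrm{adj}(zI-A)B$. The left side above is therefore at least $\gamma\|\hat K-K^\star\|$. Substituting (b) completes the proof. ∎

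### C. Analysis of the Implementation

In this section, $O(\rho^j)$ denotes a quantity of size at most $C\beta^C\rho^j$. State maps are measured in $\|\cdot\|_*$ and gains in $\|\cdot\|_\diamond$. The level $\rho$ is at most $c\beta^{-C}$, with $c$ sufficiently small and $C$ sufficiently large. No constant depends on the horizon. By Lemma 2, $\|F^\tau\|_*\le\beta$ for $|\tau|\le H$.

**Lemma 5 (linearization).** *Suppose $\|F_0^\tau\|_*\le2\beta$ for $|\tau|\le g$. Suppose also that $F_1W=WF_0+E$, with $W-I=O(\rho)$ and $gE=O(\rho)$. Define $J_\tau$ from $F_0$ as in Section III-C. Then $F_1$ is invertible, and for $0\le\tau\le g$,*

$$F_1^{-\tau}F_0^\tau=I-J_\tau\big((F_1-F_0)W\big)+O(\rho^2)=I+O(\rho).$$

*Proof.* Write $W=I+S$ and $P_\tau=F_0^{-\tau}(W^{-1}F_1W)^\tau$. Since $W^{-1}F_1W=F_0+W^{-1}E$,

$$P_{\tau+1}=\big(I+F_0^{-\tau-1}W^{-1}EF_0^\tau\big)P_\tau.$$

Each of the at most $g$ factors is within $O(\rho)/g$ of $I$. Expanding their product and using $W^{-1}=I+O(\rho)$ gives $P_\tau=I+J_\tau(E)+O(\rho^2)$, with $J_\tau(E)=O(\rho)$. Therefore

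$$F_0^{-\tau}F_1^\tau=(F_0^{-\tau}WF_0^\tau)P_\tau W^{-1}=I+\big[F_0^{-\tau}SF_0^\tau-S+J_\tau(E)\big]+O(\rho^2).$$

The bracket is $O(\rho)$. It equals $J_\tau((F_1-F_0)W)$, because $(F_1-F_0)W=SF_0-F_0S+E$ and the sum $J_\tau(SF_0-F_0S)$ telescopes to $F_0^{-\tau}SF_0^\tau-S$. Taking inverses proves the claim. ∎

**Proof of Theorem 2.** By Lemma 3, we can choose $\rho=C\bar\varepsilon$ to bound $\|K^\star-\tilde K\|_\diamond$ and every $R_\tau(K^\star)$. Then $\mathcal L_g(K^\star)\le3\rho$ for all $g\le h$. Since $(d+\log H)^2/d\le2(d+\log^2H)$, the sample size condition makes $\rho$ as small as required. It also makes the $O(\rho^2)$ term in (11) below at most $\varepsilon\le\rho$.

Consider a step with horizon $g$. Let $g_-$ be the previous horizon, with $g_-=0$ at the first step. We show that

$$\mathcal L_{g_-}(K_0)\le4\rho\quad\Longrightarrow\quad\mathcal L_g(K_1)\le\mathcal L_g(K^\star)+O(\rho^2)\le4\rho. \tag{11}$$

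The premise holds initially, since $\mathcal L_0(\tilde K)=0$.

*Step 1: extending the horizon.* We claim that $F_0=A+BK_0$ satisfies

$$F_0^\tau=F^\tau+O(\rho)\qquad(|\tau|\le g). \tag{12}$$

If $g_-=0$, then $g=1$, and the claim follows from $\|F_0-F\|_*\le\|B\|\rho$.

Otherwise, (9) and (10) give $F_0W=WF+E$ with $W-I=O(\rho)$ and $g_-E=O(\rho)$. Lemma 5, with $F$ as the base matrix, gives (12) for $|\tau|\le g_-$. Multiplying two such powers covers $|\tau|\le g\le2g_-$.

In particular, $\|F_0^\tau\|_*\le2\beta$ for $|\tau|\le g$, and $F_0^{-\tau}\hat G_\tau=I+O(\rho)$ for $1\le\tau\le g$.

*Step 2: comparing the objectives.* Suppose that $K=K_0+\Delta W^{-1}$ satisfies

$$(A+BK)W=WF_0+E,\qquad \Delta,\ W-I,\ gE=O(\rho). \tag{13}$$

Then $K=K_0+\Delta+O(\rho^2)$ by (2). Since $(A+BK-F_0)W=B\Delta$, Lemma 5 and Step 1 give

$$(A+BK)^{-\tau}\hat G_\tau-I=F_0^{-\tau}\hat G_\tau-I-J_\tau(B\Delta)+O(\rho^2).$$

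The stage and terminal weights sum to $2$, so

$$\mathcal L_g(K)=\bar{\mathcal L}_g(\Delta)+O(\rho^2). \tag{14}$$

*Step 3: the expert satisfies (13).* Let $W_\star=\frac1g\sum_{\tau=1}^gF^{-\tau}F_0^\tau$ and $\Delta_\star=(K^\star-K_0)W_\star$. By (9), (12) and $\|K^\star-K_0\|_\diamond\le5\rho$, condition (13) holds for $K^\star$. By (14), the minimizer $\Delta$ of the convex program satisfies

$$\bar{\mathcal L}_g(\Delta)\le\bar{\mathcal L}_g(\Delta_\star)\le\mathcal L_g(K^\star)+O(\rho^2). \tag{15}$$

*Step 4: the update satisfies (13).* Abbreviate $J_\tau=J_\tau(B\Delta)$ and $\bar J=\frac1g\sum_{\tau=0}^{g-1}J_\tau$. By (15), Step 1 and the triangle inequality, $\Delta$, $\bar J$ and $J_g$ are all $O(\rho)$.

The definition of $J_\tau$ gives $B\Delta=F_0J_{\tau+1}-J_\tau F_0$. Averaging over $0\le\tau<g$ yields

$$B\Delta=F_0\bar J-\bar JF_0+F_0J_g/g.$$

With $W=I-\bar J$, the update (4) therefore obeys

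$$(A+BK_1)W=F_0W+B\Delta=WF_0+F_0J_g/g.$$

This is (13). Combining (14) and (15) proves (11). The argument is unchanged if each program is solved only to additive accuracy $\varepsilon^2$.

At the last step, (11) gives $\mathcal L_h(\hat K)\le\mathcal L_h(K^\star)+\varepsilon$, so Theorem 1 applies. Both losses are now at most $C\varepsilon$. Repeating Step 1 with $g_-=g=h$ at level $C\varepsilon$ gives

$$\|(A+B\hat K)^\tau-F^\tau\|_*\le C\beta^C\varepsilon\qquad(0\le\tau\le h).$$

Finally, $\|D\|\|D^{-1}\|\le8\sqrt{2\omega\psi/\phi}$ by Lemma 1(iii), which proves (5). ∎

### D. Minimax Rates

We prove Theorem 3. In this section, constants may depend on $(A,B,k)$.

**Upper bounds.** Choose $H=\max\{1,\lfloor\phi T/(4\psi)\rfloor\}$. Then $H\le T/2$, so Assumption 1 holds and $N\ge T/2$. Also $\omega\le2$ and $\sigma\le(2+k)s$. For large $C_1$, all hypotheses of Theorem 1 hold, and part (a) gives the second rate.

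For the first rate, if $H\ge2$ we use part (c) and $1/H\le8\psi/(\phi T)$. If $H=1$, then $\psi/(\phi T)>1/8$ and part (a) suffices.

**Reduction to two experts.** Let

$$\theta=c_0\,s\sqrt{\frac{\log(1/\delta)}{\phi T}}\le c_0,$$

where $c_0$ is a small constant. The laws of the data under two experts have divergence

$$\mathrm{KL}=\frac1{2s^2}\sum_{t=0}^T\big(\|x_t-x_t'\|^2+\|u_t-u_t'\|^2\big).$$

Suppose both experts lie in $\Theta$ and $\mathrm{KL}\le C\theta^2\phi T/s^2$. For small $c_0$, this is at most $\frac14\log(1/\delta)$. By (F3), the two error probabilities of any test sum to at least $\frac12\delta^{1/4}>2\delta$. Hence $\mathfrak R\ge\frac12\|K-K'\|$, where $K,K'$ are the two gains.

**One controllable input.** By the controller canonical form, there are an invertible $P$ and a gain $K_\circ$ such that $P^{-1}B=e_1$ and $P^{-1}(A+BK_\circ)P$ maps $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto0$.

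Take $K_a=K_\circ+a\,e_n^\top P^{-1}$ and $x_0=\alpha Pe_1$. For $j\ge0$ and $0\le i<n$,

$$x_{jn+i}=\alpha a^jPe_{i+1},\qquad u_{jn+i}=\alpha\big(a^jK_\circ Pe_{i+1}+a^{j+1}\mathbf 1_{i=n-1}\big).$$

Set $L=\max\{4,C_2\phi T/\psi\}$ and $\alpha^2=C_3\phi T/L$, and let $a\in[1-2/L,\,1-1/L]$. We choose $C_3$, then $C_2$, then $C_1$ sufficiently large.

The interval $[0,T/2]$ contains $\lceil L\rceil$ complete blocks of length $n$. On these blocks, $a^{2j}\ge(1-2/L)^{2L}\ge4^{-4}$. Therefore

$$\sum_{t\le T/2}x_tx_t^\top\succeq4^{-4}\alpha^2L\,PP^\top\succeq\phi TI,\qquad \max_t\|x_t\|^2\le\alpha^2\|P\|^2\le\psi.$$

These experts lie in $\Theta$ when $k\ge\|K_\circ\|+\|P^{-1}\|$. For $a=1-1/L$ and $a'=a-\theta/L$,

$$\mathrm{KL}\le\frac{C\alpha^2}{s^2}\,\frac{\theta^2}{L^2}\sum_{j\ge1}j^2a^{2j-2}\le\frac{C\alpha^2\theta^2L}{s^2}\le\frac{C\theta^2\phi T}{s^2}.$$

The gains differ by at least $c\theta/L$, which is of order $\theta\min\{1,\psi/(\phi T)\}$.

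**All other plants.** Fix a persistent expert with gain $K_\circ$ and closed loop $F_\circ$. By Lemma 6, we can scale its initial state so that

$$\sum_{t\le T/2}x_tx_t^\top\succeq4\phi TI,\qquad \sup_t\|x_t\|^2\le C\phi.$$

There is a nonzero $\Delta\in\mathbb R^{m\times n}$ with $\mathrm{tr}(F_\circ^jB\Delta)=0$ for $0\le j<n$. If $m\ge2$, this holds because there are $n$ equations in $mn$ unknowns. If $m=1$, the equations read $\Delta F_\circ^jB=0$, and they have a nonzero solution because $(F_\circ,B)$ is uncontrollable.

Since $F_\circ$ has distinct eigenvalues, the map $S\mapsto SF_\circ-F_\circ S$ has rank $n^2-n$. Its range lies in $\{Z:\mathrm{tr}(F_\circ^jZ)=0,\ 0\le j<n\}$, which also has dimension $n^2-n$. The two spaces coincide, so $B\Delta=SF_\circ-F_\circ S$ for some $S$.

Set $W=I+\theta S$, $K'=K_\circ+\theta\Delta W^{-1}$ and $x_0'=Wx_0$. Then $(A+BK')W=WF_\circ$, and so

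$$x_t'-x_t=\theta Sx_t,\qquad u_t'-u_t=\theta(K_\circ S+\Delta)x_t.$$

For small $c_0$ we have $\|\theta S\|\le\frac12$ and $\|K'\|\le\|K_\circ\|+1\le k$. Both experts then lie in $\Theta$, with all squared state norms at most $\psi$. Finally, $\mathrm{KL}\le C\theta^2\phi T/s^2$ and $\|K'-K_\circ\|\ge\frac23\theta\|\Delta\|$. ∎

### E. Comparison against Model-Free Learning

We prove Theorem 4. Constants may now depend on the fixed instance, $s$ and $\delta$. The two instances have the same closed loop $F$ and the same states.

(a) Lemma 6 provides fixed $\phi$ and $\psi$. With $H=\lfloor\phi T/(4\psi)\rfloor$, Theorem 2 applies to both instances for large $T$. Every $t\le T$ is a sum of at most $\lceil T/h\rceil=O(1)$ integers in $[0,h]$. Multiplying the corresponding estimates (5), and using the boundedness of the powers of $F$, gives $\mathrm{Gap}=O(T^{-1/2})$.

(b) The divergence between the two laws is $\sum_t\|\Delta x_t\|^2/(2s^2)$, which is at most $\frac12$ for small $c_1$. By (F3), their total variation distance is at most $\frac12$. A model-free learner applies the same rule on both instances. Thus, if no single gain succeeds on both, the learner fails on one with probability at least $\frac14$.

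No gain is at distance less than $\|\Delta\|/2$ from both experts. This proves the claim about gain error.

Now suppose that a gain has $\mathrm{Gap}<c_2$ on one of the plants, and let $\hat F$ be its closed loop there. Put

$$\mathcal X=[x_0,Fx_0,\dots,F^{n-1}x_0],\qquad \hat{\mathcal X}=[x_0,\hat Fx_0,\dots,\hat F^{n-1}x_0],\qquad g=T-n+1.$$

Then $\|\hat F^\tau\hat{\mathcal X}-F^\tau\mathcal X\|\le\sqrt n\,c_2$ for $0\le\tau\le g$. The matrix $\mathcal X$ is invertible, and the case $\tau=0$ shows that $\hat{\mathcal X}$ is close to it. For small $c_2$, it follows that $\|\hat F^\tau-F^\tau\|\le Cc_2$.

The negative powers of $F$ are bounded, so $\hat F$ is invertible and $\|\hat F^{-\tau}F^\tau-I\|\le\frac12$ for $\tau\le g$. Lemma 4 then gives

$$|\mathrm{tr}\,\hat F-\mathrm{tr}\,F|\le n\|F\|/g.$$

However, the closed loops of a single gain on the two plants have traces that differ by $\mathrm{tr}(B\Delta)=c_1\mathrm{tr}(BB^\top)/\sqrt T$. For large $T$ this exceeds $2n\|F\|/g$. Hence no gain has $\mathrm{Gap}<c_2$ on both plants. ∎

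### F. Technical Lemmas

**Lemma 6.** *For a persistent expert, $\sup_{t\in\mathbb Z}\|F^t\|<\infty$, and there is $\phi>0$ with $\sum_{t\le T/2}x_tx_t^\top\succeq\phi TI$ for all $T\ge2n$. Conversely, an expert is persistent if its trajectory is bounded and $\sum_{t<N}x_tx_t^\top\succeq\phi NI$ for some $\phi>0$ and all large $N$.*

*Proof.* For a persistent expert, $F$ is diagonalizable with eigenvalues of modulus one, so all its powers are bounded. Each block of $n$ consecutive states contributes $F^j\big(\sum_{t<n}x_tx_t^\top\big)(F^j)^\top$ to the sum. This is bounded below by a positive multiple of $I$, uniformly in $j$.

Conversely, coverage and the Cayley–Hamilton theorem make $x_0,\dots,x_{n-1}$ a basis. So $F$ has one Jordan block per eigenvalue, and boundedness of the trajectory makes its positive powers bounded. Coverage, tested on a left eigenvector, excludes eigenvalues inside the unit circle. All eigenvalues are therefore simple and of modulus one. ∎

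We use the following standard facts.

**(F1) Nets** [13, Ch. 4]. The unit spheres of $\mathbb R^p$ and $\mathbb R^q$ have subsets of sizes at most $9^p$ and $9^q$ such that every $p\times q$ matrix satisfies $\|M\|\le2\max_{a,b}a^\top Mb$, with $a,b$ ranging over these subsets.

**(F2) Bernstein's inequality** [13, Ch. 2]. Let $(a_t,b_t)$, $0\le t<N$, be independent pairs of sub-Gaussian variables with variance proxy $\nu^2$. With probability at least $1-2e^{-r}$,

$$\Big|\sum_t(a_tb_t-\mathbb E\,a_tb_t)\Big|\le C\nu^2(\sqrt{Nr}+r).$$

**(F3) Testing** [14, Ch. 14]. For probability measures $P,Q$ and any event $\mathcal A$,

$$P(\mathcal A)+Q(\mathcal A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)},\qquad |P(\mathcal A)-Q(\mathcal A)|\le\sqrt{\mathrm{KL}(P\|Q)/2}.$$
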